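# Efficient Inference for Multilayer Latent Space Networks with Bounded or Vanishing Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many multilayer networks each layer is so sparse that a vertex has only a few edges in it, or none. We study the logistic latent space model with shared latent positions, layer-specific interaction matrices, and a free degree effect for every vertex in every layer. When expected degrees are bounded, no degree effect can be estimated consistently. We prove that oracle inference for the latent positions is nevertheless possible. With $n$ vertices, $m$ layers and mean degree $\lambda$ per layer, the unpenalized profile maximum likelihood estimator is consistent if $m\lambda\to\infty$ and uniformly consistent if $m\lambda/\log n\to\infty$. Both thresholds are sharp. Each estimated position is asymptotically normal with the oracle covariance; for bounded degrees this holds when $\log n\ll m\ll n^2/\log^2n$. The theory allows hubs, nearly absent vertices, and layers with only polylogarithmically many edges. In contrast, a fixed bound or ridge penalty on the degree effects can make the estimator inconsistent.

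## 1. Introduction

Networks recorded repeatedly on one set of vertices are often sparse in each recording. In one day of messages, a typical user has a handful of contacts and many users have none. Which users are active also changes from day to day. A shared geometry can then be learned only by pooling layers, and one would like to do so without modeling activity.

We consider independent binary edges $A^t_{ij}$, $i<j\le n$, $t\le m$, whose probabilities satisfy
$$\operatorname{logit}p^t_{ij}=\alpha^t_i+\alpha^t_j+x_i^\top R^tx_j. \tag{1.1}$$
Here $x_i\in\mathbb R^d$ with $d$ fixed, and $R^t$ is symmetric (Zhang, Xue and Zhu, 2020). Xie and Huang (2026) proved that the maximum likelihood estimator (MLE) of each $x_i$ is asymptotically normal with the *oracle* covariance, which would apply if all parameters not attached to vertex $i$ were known. Their theorem needs degrees of order $n$ and $m^{12}(\log n)^4/n\to0$, and they leave sparse layers open. Observing that an isolated vertex sends its degree effect to $-\infty$, they call for a penalty and a matching theory. They also conjecture that valid inference requires $m$ to grow slowly.

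Bounded degrees create three obstacles. The $mn$ degree effects are not estimable and may far outnumber the edges, so the likelihood cannot be expanded around them. No single layer determines the positions, so layer-wise estimates cannot be averaged. Finally, the likelihood is not concave, and any bias in one layer's score accumulates over all layers.

We show that it suffices to maximize over the degree effects freely, allowing the value $-\infty$. Each fitted effect is then the logarithm of the observed degree plus a bounded potential, up to a common constant (Proposition 3.1). The first part is noisy, but to first order it only weights the score. The second is determined by all edges of the layer together. This structure gives consistency at sharp thresholds (Theorem 4.1 and Proposition 4.2) and the oracle limit law with plug-in inference (Theorem 4.3 and Corollary 4.4). At bounded degree the limit law holds for nearly $n^2$ layers, so the slow-growth conjecture fails for sparse layers. Theorem 4.5 shows that two natural regularizations can destroy consistency.

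Earlier work restricts either the sparsity or the degree effects. He et al. (2025) allow free degree effects in a dense Poisson model with $R^t=I$, and obtain near-oracle Frobenius rates for $m\lesssim n$. Liu, Xu and Zhang (2026) prove limit theorems for bounded degree effects of fixed rank. Agterberg, Lubberts and Arroyo (2025) cluster with layer-specific degree corrections when all expected degrees are at least of order $\log n$. Li et al. (2023) treat one layer with polynomially growing degrees. Lei and Lin (2023), Lei, Zhang and Zhu (2024) and Xie (2024) allow bounded degrees, with an identity link and no node-by-layer effects. Graham (2017) conditions away node effects in one sparse network to estimate coefficients of observed covariates.

The proof borrows several ideas. Profiling out a Poisson fixed effect is equivalent to conditioning on a total (Lancaster, 2002). Our likelihood equations perturb a matrix scaling problem, whose statistical stability is familiar from entropic optimal transport (Rigollet and Stromme, 2025). The weighted norm and the chart are those of Xie and Huang, and the auxiliary identifiability penalty follows Li et al. We also combine leave-one-out analysis (Abbe et al., 2020) with the stability of strongly concave maximization (Bousquet and Elisseeff, 2002).

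Section 2 gives the assumptions, Section 3 the geometry of the profile likelihood, Section 4 the main results, and Section 5 a discussion. All proofs are in the Supplementary Material.

A superscript $t$ always indexes a layer. The norm $\|\cdot\|$ is Euclidean or spectral, and $\langle A,B\rangle=\sum_{ij}A_{ij}B_{ij}$. Constants in $\lesssim$, $\asymp$, $c$ and $C$ do not depend on $n,m,i,t$. The abbreviation w.h.p. means with probability $1-O(n^{-2})$.

## 2. Sparse multilayer latent space networks

A subscript $0$ marks true parameters, and $p^t_{ij}$ denotes the true edge probability. Let $X_0$ have rows $x_{0i}^\top$. Let $\lambda_i^t=\sum_{j\ne i}p^t_{ij}$, and let $\lambda$ be the average of these $mn$ expected degrees. Put
$$N=n\lambda,\qquad D=m\lambda,\qquad \Lambda=\max_{i,t}\lambda_i^t+\log n,\qquad \delta=\Lambda/N.$$
Thus $N$ measures the number of edges in a layer and $D$ the number at a vertex. Note that $mN=nD$.

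**Assumption 1 (Geometry).** $X_0^\top\mathbf 1=0$, $X_0^\top X_0=nI_d$, $\max_i\|x_{0i}\|\le C_1$, and the singular values of every $R_0^t$ lie in $[c_1,C_1]$, where $c_1>0$.

**Assumption 2 (Activity).** Let $z_i=(1,x_{0i}^\top)^\top$.

1. For every $t$, $\sum_i\lambda_i^t\le C_1N$ and $\sum_i\lambda_i^tz_iz_i^\top\succeq c_1NI$.
2. For every $i$, $\sum_t(\lambda_i^t)^2\le C_1m\lambda^2$.
3. For every $y\in\mathbb R^n$,
$$\sum_t\min_\gamma\sum_i\lambda_i^t(y_i-\gamma^\top z_i)^2\ge c_1D\min_\gamma\sum_i(y_i-\gamma^\top z_i)^2 .$$

**Assumption 3 (Sparsity).** $\Lambda^2=o(N)$ and $m\le n^{C_1}$.

*Remark.* No lower bound is placed on an individual $\lambda^t_i$, and hubs of degree $o(\sqrt N)$ are allowed. A layer determines the positions of its active vertices only up to an affine map. Assumption 2(3) asks that the layers overlap enough to align these maps.

*Example (Comparable degrees).* Suppose $\alpha^t_{0i}=\frac12\log(\lambda/n)+O(1)$. This is the setting of Xie and Huang with a sparsity intercept added. Then $\lambda_i^t\asymp\lambda$, Assumption 2 is automatic, and $\Lambda^2=o(N)$ means $(\log n)^2/n\ll\lambda\ll n$.

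## 3. The profile likelihood and its geometry

For a symmetric $A$ with entries in $[0,1]$ and zero diagonal, and a symmetric $K$, define
$$\ell(A,K)=\sup_{\alpha\in\mathbb R^n}\sum_{i<j}\{A_{ij}\theta_{ij}-\log(1+e^{\theta_{ij}})\},\qquad\theta_{ij}=\alpha_i+\alpha_j+K_{ij}.$$
This is finite, continuous and concave in $K$. Isolated vertices drop out of it.

Call a degree vector $k=A\mathbf 1$ *regular* if $c_1N/2\le\sum_ik_i\le2C_1N$ and $\max_ik_i\le C_0\Lambda$, where $C_0$ is a large constant.

**Proposition 3.1.** *Suppose $\Lambda^2=o(N)$, $k$ is regular, $\|K\|_{\max}\le B$ for a constant $B$, and $n$ is large. There is a vector $b$ with $\|b\|_\infty\lesssim1$, smooth in $(k,K)$, such that*
$$h_{ij}=\big(Ne^{-b_i-b_j-K_{ij}}+k_ik_j\big)^{-1}\ (i\ne j),\quad h_{ii}=0,\qquad\text{satisfy}\qquad\sum_jk_jh_{ij}=1\ \text{ for all }i. \tag{3.1}$$
*The supremum in $\ell$ is attained at $\alpha_i=\log k_i+b_i-\frac12\log N\in[-\infty,\infty)$, and the fitted probabilities are $P_{ij}=k_ik_jh_{ij}$.*

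The profile log-likelihood is $L=\sum_t\ell(A^t,XR^tX^\top)$. It is unchanged by translating the positions, or by transforming them linearly with a compensating change in $R^t$. For $u=(\Delta,\Gamma^1,\dots,\Gamma^m)$, write $L(u)$ for its value at $X=X_0+\Delta$ and $R^t=R_0^t+\Gamma^t$. Let $\Delta_i$ be the $i$th row of $\Delta$, and let $\Pi$ project onto the column space of $[\mathbf 1,X_0]$. Define
$$\|u\|_\sharp^2=D\|\Delta\|_F^2+N\sum_t\|\Gamma^t\|_F^2,\qquad\|u\|_\infty=\max_i\|\Delta_i\|\vee\max_t\|\Gamma^t\|_F,$$
and $\widetilde L(u)=L(u)-\frac D2\|\Pi\Delta\|_F^2$. The last term fixes the affine ambiguity and is used only in the analysis.

**Proposition 3.2.** *Suppose Assumptions 1–3 hold and $D/\log n\to\infty$. For every constant $M'$ there are $\eta,c>0$ such that, w.h.p.,*
$$\widetilde L(u+v)\le\widetilde L(u)+\nabla\widetilde L(u)[v]-c\|v\|_\sharp^2$$
*whenever $\|u\|_\infty\le\eta$, $\|v\|_\infty\le M'$ and $\|v\|_\sharp\le3\eta\sqrt{mN}$.*

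The increment $v$ needs to be small only on average. This allows us to identify a local maximizer with the global one.

## 4. Maximum likelihood estimation and inference

Fix a constant $M$ larger than the suprema over $n$ of $\max_i\|x_{0i}\|$ and $\max_t\|R_0^t\|_F$. Let $(\widehat X,\widehat R^1,\dots,\widehat R^m)$ maximize $L$ over
$$\Psi=\{X^\top\mathbf 1=0,\ X^\top X=nI_d,\ \max_i\|x_i\|\le M,\ \max_t\|R^t\|_F\le M\}.$$
This is the estimator of Xie and Huang with the bound on the degree effects removed. Let $W$ be an orthogonal matrix minimizing $\|\widehat XW-X_0\|_F$.

### 4.1 Large-sample properties

**Theorem 4.1.** *Suppose Assumptions 1–3 hold.*

*(i) If $D\to\infty$, then $\|\widehat XW-X_0\|_F=o_p(\sqrt n)$.*

*(ii) If $D/\log n\to\infty$, then the estimator is unique up to an orthogonal transformation with probability tending to one, and*
$$\max_i\|W^\top\widehat x_i-x_{0i}\|+\max_t\|W^\top\widehat R^tW-R_0^t\|=o_p(1),$$
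$$n^{-1/2}\|\widehat XW-X_0\|_F=O_p(D^{-1/2}+\delta).$$

**Proposition 4.2.** *Over models with $d=1$ and comparable degrees, no estimator is uniformly consistent in the norm $n^{-1/2}\|\cdot\|_F$ if $D=O(1)$. None is uniformly consistent in the maximum row norm if $D=O(\log n)$.*

To state the limit law, define the mean and covariance of a neighbor's position,
$$\bar x_i^t=\frac1{\lambda_i^t}\sum_jp_{ij}^tx_{0j},\qquad V_i^t=\frac1{\lambda_i^t}\sum_jp^t_{ij}(x_{0j}-\bar x_i^t)(x_{0j}-\bar x_i^t)^\top,$$
and set
$$S_i=\sum_tR_0^t\sum_jA^t_{ij}(x_{0j}-\bar x_i^t),\qquad J_i=\sum_t\lambda_i^tR_0^tV_i^tR_0^t .$$

**Theorem 4.3.** *Suppose Assumptions 1–3 hold and*
$$m\lambda/\log n\to\infty,\qquad m=o(n^2\lambda/\Lambda^2). \tag{4.1}$$
*Then the eigenvalues of $J_i$ are of order $D$, and for every prescribed vertex $i$,*
$$W^\top\widehat x_i-x_{0i}=J_i^{-1}S_i+o_p(D^{-1/2}).$$
*For any fixed number of distinct prescribed vertices, the vectors $J_i^{1/2}(W^\top\widehat x_i-x_{0i})$ converge jointly to independent $\mathrm N(0,I_d)$ vectors.*

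Consider the submodel in which only $x_i,\alpha_i^1,\dots,\alpha_i^m$ are unknown. Its efficient information for $x_i$ is $J_i$ with the weights $p$ replaced by $p(1-p)$. Since $\max p^t_{ij}\to0$, this equals $(1+o(1))J_i$. So the limit attains the Cramér–Rao bound of that submodel, which is the oracle covariance of Xie and Huang.

For comparable degrees with $\lambda\asymp1$, condition (4.1) reads $\log n\ll m\ll n^2/\log^2n$. It also holds for $\lambda=(\log n)^3/n$ and $m\asymp n/\log n$. In that case each layer has of order $\log^3n$ edges. The data contain of order $n\log^2n$ edges in total, against $n^2/\log n$ degree effects.

### 4.2 Plug-in inference

Let $\widehat J_i$ be $J_i$ evaluated at $\widehat X$, $\widehat R^t$ and the fitted probabilities, omitting layers in which $i$ is isolated.

**Corollary 4.4.** *Under the conditions of Theorem 4.3,*
$$(\widehat x_i-Wx_{0i})^\top\widehat J_i(\widehat x_i-Wx_{0i})\xrightarrow{\mathcal L}\chi^2_d .$$
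*If $i\ne j$ and $x_{0i}=x_{0j}$, then also*
$$(\widehat x_i-\widehat x_j)^\top(\widehat J_i^{-1}+\widehat J_j^{-1})^{-1}(\widehat x_i-\widehat x_j)\xrightarrow{\mathcal L}\chi^2_d .$$

### 4.3 Regularizing the degree effects

Fix $\gamma>0$. Let $q(a)=\gamma a^2$, or let $q$ equal $0$ on $[0,\gamma]$ and $+\infty$ elsewhere. Let $\widehat X_q$ maximize the log-likelihood minus $\sum_{i,t}q(\alpha_i^t-c_t)$ over $\Psi$, the degree effects, and free intercepts $c_t$. The second choice is the constraint of Xie and Huang, recentered so that it can contain a sparse truth.

**Theorem 4.5.** *For either choice of $q$ and any $M>1$, there are models with $d=1$, $m=n$, comparable degrees and $\lambda\asymp1$, and a constant $c>0$, such that*
$$\liminf_n\mathbb P\big(\min_\pm\|\widehat X_q\pm X_0\|_F\ge c\sqrt n\big)\ge1/2 .$$

These models satisfy the conditions of Theorem 4.3. The regularizer prevents the degree effects from absorbing differences in activity, and the positions absorb them instead.

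## 5. Discussion

Oracle inference for a latent position does not require any layer to be informative about the degree effects. It is enough that the vertex has many edges in total and that each layer has enough edges overall. Infinite fitted degree effects are harmless.

Several questions remain. Our results concern the global maximizer, and we give no polynomial-time algorithm. The low-degree bound of Lei, Zhang and Zhu (2024) suggests a computational barrier when $m\lambda^2$ is very small. We have not shown that the upper limit on $m$ in (4.1) is sharp, and we do not derive the limit law of $\widehat R^t$. Assumption 3 excludes degrees of order $n$. Theorem 4.5 does not address penalties that vanish with $n$.

# Supplementary Material

Section A studies one layer, and Section B proves Proposition 3.2. Section C bounds the bias of the profile score and linearizes it. Sections D and E prove consistency and normality. Section F proves the negative results.

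From now on $x_i$ denotes the true position, and we drop $t$ when discussing one layer. Write $\langle y\rangle_t=N^{-1}\sum_jk^t_jy_j$. Deterministic $o(\cdot)$ terms are uniform over vertices and layers. Assumption 2(2) gives
$$\textstyle\sum_t\lambda_i^t\lesssim D,\qquad\{\sum_t(\lambda_i^t)^2\}^{1/2}\lesssim\sqrt{ND/n}. \tag{S.1}$$

We use two standard inequalities.

- **Bernstein** (Tropp, 2012). Let $Z_l$ be independent centered $a\times b$ matrices of norm at most $C$, and let $v=\|\sum\mathbb EZ_lZ_l^\top\|\vee\|\sum\mathbb EZ_l^\top Z_l\|$. Then $\mathbb P(\|\sum Z_l\|\ge x)\le(a+b)\exp\{-x^2/(2v+2Cx/3)\}$.
- **Efron–Stein** (Boucheron, Lugosi and Massart, 2013). A function $f$ of independent Bernoulli$(p_e)$ variables $A_e$ satisfies $\mathbb E\|f-\mathbb Ef\|^2\le\sum_ep_e\mathbb E\|f|_{A_e=1}-f|_{A_e=0}\|^2$.

## A. Analysis of one layer

### A.1 Proof of Proposition 3.1

**Lemma A.1.** *Let $k$ be regular, $Q_{ii}=0$, and $Q_{ij}\asymp k_j/N$ for $j\ne i$. If $\sum_jQ_{ij}(\beta_i+\beta_j)=y_i$ for all $i$, then $|\beta_i|\lesssim|y_i|+\langle|y|\rangle$.*

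*Proof.* The row sums are of order one, so we may rescale to make $Q$ stochastic. Then $(I+Q)\beta=y$. Any two rows of $Q$ share mass at least $c$, so $\operatorname{osc}(Q\beta)\le(1-c)\operatorname{osc}\beta$, where $\operatorname{osc}=\max-\min$. Hence $\operatorname{osc}\beta\le c^{-1}\operatorname{osc}y$. Also $|2\beta_i-y_i|\le\operatorname{osc}\beta$. Thus $(I+Q)^{-1}$ is bounded on $\ell_\infty$. Finally, $\beta=y-(I+Q)^{-1}Qy$ and $\|Qy\|_\infty\lesssim\langle|y|\rangle$. ∎

If $k_i=0$, the optimal $\alpha_i$ is $-\infty$. For the other vertices, write $\alpha_i=\log k_i+b_i-\frac12\log N$ and maximize over the box $|b_i|\le C_*$. The partial derivative in $b_i$ is $k_i(1-\sum_jk_jh_{ij})$. Since $k_ik_j=o(N)$, for large $n$,
$$\Big|\log\sum_jk_jh_{ij}-b_i-Z\Big|\le B+1,\qquad Z=\log\langle e^b\rangle .$$
At a maximizer, therefore, $b_i>-C_*$ implies $b_i+Z\le B+1$, and $b_i<C_*$ implies $b_i+Z\ge-B-1$. This gives $\operatorname{osc}b\le2B+2$. Hence $|Z-b_i|\le C'$, with $C'$ independent of $C_*$.

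If $2C_*>C'+B+1$, the same implications exclude $b_i=\pm C_*$. The maximizer is then interior, and it is global by concavity. For $k_i=0$, equation (3.1) defines a bounded $b_i$ explicitly. Lemma A.1 applies to the Jacobian of (3.1) and to its averages along bounded segments. This gives uniqueness among bounded solutions, and smoothness by the implicit function theorem. ∎

### A.2 Perturbation and curvature

Let $U=K-K'$ and $\beta=b(k,K)-b(k,K')$. The mean value theorem and (3.1) give
$$h_{ij}(K)-h_{ij}(K')=\bar h_{ij}(U_{ij}+\beta_i+\beta_j),\qquad\sum_jk_j\bar h_{ij}(U_{ij}+\beta_i+\beta_j)=0. \tag{A.1}$$
Here $\bar h_{ij}=h(1-k_ik_jh)$ for some $h$ between $h_{ij}(K)$ and $h_{ij}(K')$.

Let $\pi=k/\sum_ik_i$. Let $U^c$ be $U$ doubly centered under $\pi$, and put $\|U\|_k^2=\sum_{ij}\pi_i\pi_j(U^c_{ij})^2$. For regular $k$ and bounded $K,U$,
$$\ell(A,K+U)\le\ell(A,K)+\tfrac12\langle A-P,U\rangle-cN\|U\|_k^2+CN\delta\sum_i\pi_i(U_{ii}^c)^2 . \tag{A.2}$$

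To prove this, note that the second derivative of $\ell$ in direction $U$ is
$$-\tfrac12\min_\beta\sum_{i\ne j}P_{ij}(1-P_{ij})(U_{ij}+\beta_i+\beta_j)^2,$$
and that $P_{ij}(1-P_{ij})\gtrsim N\pi_i\pi_j$. Write $U_{ij}+\beta_i+\beta_j=U^c_{ij}+\gamma_i+\gamma_j$. Its $\pi_i\pi_j$-weighted sum of squares over all $i,j$ is at least $\|U\|_k^2+2\sum\pi_i\gamma_i^2$. The diagonal contributes at most $C\delta\sum\pi_i\{(U_{ii}^c)^2+\gamma_i^2\}$. Taylor's theorem now gives (A.2).

**Lemma A.2.** *Let dots denote derivatives with respect to one edge variable $A_e$, so that $\dot k_i=\mathbf 1\{i\in e\}$. Let $K$ depend smoothly on $A_e$, with $\|\dot K\|_{\max}\lesssim1/N$. Put $\sigma_i=1/N+\delta\dot k_i$ and $\mu_i=\sum_jk_jh_{ij}x_j$. At regular $k$ and bounded $K$,*
$$\sum_{ij}|\dot P_{ij}|\lesssim1,\qquad\dot\mu_i=O(\sigma_i),\qquad\ddot\mu_i=\partial_K\mu_i[\ddot K]+O(\delta\sigma_i).$$

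*Proof.* Since $\delta\Lambda=o(1)$, we have $\langle\sigma\rangle\lesssim1/N$. With $\vartheta_{ij}=b_i+b_j+K_{ij}$,
$$\dot h_{ij}=h_{ij}(1-P_{ij})\dot\vartheta_{ij}-h_{ij}^2(\dot k_ik_j+k_i\dot k_j).$$
Differentiating (3.1) gives a system for $\dot b$ as in Lemma A.1, with $y_i=O(\sigma_i)$. Hence $\dot b_i=O(\sigma_i)$ and $\dot h_{ij}=O((\sigma_i+\sigma_j)/N)$. Summation proves the first two claims.

Differentiating $1/h_{ij}=Ne^{-\vartheta_{ij}}+k_ik_j$ twice gives
$$\ddot h_{ij}=h_{ij}(1-P_{ij})\ddot\vartheta_{ij}+O\{(\sigma_i+\sigma_j)^2/N+\dot k_i\dot k_j/N^2\}.$$
So the second derivative of $k_jh_{ij}$ equals $k_jh_{ij}(1-P_{ij})\ddot\vartheta_{ij}$ plus errors whose absolute sum over $j$ is $O(\delta\sigma_i)$. Lemma A.1 and linearity give $\ddot b_i=\partial_Kb_i[\ddot K]+O(\delta\sigma_i)$. The last claim follows. ∎

### A.3 Typical layers

Apply Proposition 3.1 to $A=p$ and $K_0=X_0R_0X_0^\top$. The fit is $p$ itself. Call its potential $b_0$, and put $\kappa_{ij}=N^{-1}\exp(b_{0i}+b_{0j}+x_i^\top R_0x_j)$ for all $i,j$. Together with Assumption 2, this gives, for $i\ne j$,
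$$p_{ij}=(1+o(1))\lambda_i\lambda_j\kappa_{ij},\qquad V_i\succeq cI,\qquad\sum_tp^t_{ij}\lesssim D/n. \tag{A.3}$$
The Taylor series of the exponential gives
$$N\kappa_{ij}=\sum_{\nu\ge1}\omega_\nu f_{\nu i}g_{\nu j}. \tag{A.4}$$
Here $f,g$ are deterministic, depend on the layer, and are bounded by one. The sequence $\omega_\nu\ge0$ is fixed and summable.

Call an array $\phi_{ij}$ *basic* if it is a monomial of degree at most three in the entries of $x_i,x_j,\bar x_i,V_i,R_0$. Call $A$ *typical* if $k$ is regular and
$$\Big|\sum_{ij}(A_{ij}-p_{ij})c_{ij}\Big|\le N(\log n/N)^{1/4}$$
for $c_{ij}=\phi_{ij}$ and $c_{ij}=N\kappa_{li}\phi_{ij}$, for all basic $\phi$ and $l\le n$.

By Bernstein's inequality, a layer is typical with probability $1-O(m^{-1}n^{-6})$ if $C_0$ is large. The same bound holds after any fixed set of edges is replaced by its means, simultaneously for all values in $[0,1]$ of one further edge.

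For a typical layer, monomials $\varphi$ of degree at most two, and $i\neq j$ in the last formula,
$$\begin{gathered}\sum_j(k_j-\lambda_j)\varphi(x_j)=o(N),\qquad\sum_jk_j\kappa_{ij}\varphi(x_j)=\lambda_i^{-1}\sum_jp_{ij}\varphi(x_j)+o(1),\\ h_{ij}(K)=\kappa_{ij}\{1+O(\|K-K_0\|_{\max})+o(1)\}.\end{gathered} \tag{A.5}$$
The first two are immediate. They show that $b_0$ solves (3.1) up to $O(\|K-K_0\|_{\max})+o(1)$. The third then follows from the mean value theorem and Lemma A.1.

## B. Proof of Proposition 3.2

### B.1 Concentration across layers

Put $g_{0i}=1$ and $\omega_0=1$. Let $\mathcal C$ consist of the arrays $c^t_{ij}=g^t_{\nu i}\phi^t_{ij}$ with $0\le\nu\le n$ and $\phi$ basic, and give $c$ the weight $\omega_c=\omega_\nu$. Let $\Xi(c)$ be the $m\times n$ matrix with entries $\sum_j(A^t_{ij}-p^t_{ij})c^t_{ij}$.

Let $\mathcal E$ be the event that all layers are typical and that, for all $c\in\mathcal C$,
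$$\|\Xi(c)\|=o(\sqrt{ND}), \tag{B.1}$$
$$\Big\|\Big[\sum_t(A_{ij}^t-p_{ij}^t)c_{ij}^t\Big]_{ij}\Big\|=o(D),\qquad\max_i\Big|\sum_{t,j}(A^t_{ij}-p^t_{ij})c^t_{ij}\Big|=o(D). \tag{B.2}$$
The variance parameters in Bernstein's inequality are $O(N+D)$, $O(D)$ and $O(D)$. Since $\min(N,D)/\log n\to\infty$, the $o(\cdot)$ terms can be fixed so that $\mathcal E$ holds w.h.p.

On $\mathcal E$, the matrix $\mathbf k=(k_i^t)_{t,i}$ has row sums $O(N)$ and column sums $O(D)$. Therefore
$$\|\mathbf k\|+\|\mathbb E\mathbf k\|\lesssim\sqrt{ND},\qquad\|(\langle y\rangle_t)_t\|\lesssim\sqrt{D/N}\,\|y\|. \tag{B.3}$$
Also, $\bar A=\sum_tA^t$ has row sums $O(D)$ and entries $o(D)$.

### B.2 Completing the proof

Work on $\mathcal E$. Write $v=(\Delta,\Gamma)$, $a_i=\|\Delta_i\|$, $r_t=\|\Gamma^t\|_F$ and $s_t=\langle a^2\rangle_t$. Then $N\sum_t(s_t+r_t^2)\lesssim\|v\|_\sharp^2$. Call a term *negligible* if its sum over layers is at most $(C\eta+o(1))\|v\|_\sharp^2$ in absolute value.

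**Step 1. Higher-order terms.** We have $\|a\|\le3\eta\sqrt n$ and $\max a_i\le M'$. Split $\mathbf k=\mathbb E\mathbf k+\Xi(1)$. Then (S.1) and (B.1) give
$$N\|s\|\lesssim\sqrt{ND/n}\,\|a\|^2+o(\sqrt{ND})\|a\|\lesssim(\eta+o(1))\sqrt{ND}\,\|a\|.$$
Hence $Ns_t^2$ and $Nr_ts_t$ are negligible.

**Step 2. The residual term.** Let $(X,R)$ be the parameter at $u$. Moving to $u+v$ changes $K$ by $U=U_1+U_2$, where
$$U_1=\Delta RX^\top+XR\Delta^\top+X\Gamma X^\top,$$
$$U_2=\Delta R\Delta^\top+\Delta\Gamma X^\top+X\Gamma\Delta^\top+\Delta\Gamma\Delta^\top.$$
Apply (A.2). Its last term is negligible because $|U_{ij}|\lesssim a_i+a_j+r_t$. The terms $\frac12\langle A-P,U_1\rangle$ sum to $\nabla L(u)[v]$. We show that $\langle A-P,U_2\rangle$ is negligible.

Both $A$ and $P$ have row sums $k$, so $\Delta\Gamma\Delta^\top$ contributes $O(Nr_ts_t)$. In the other terms, (A.5) lets us replace $(X,R)$ by the truth and $P_{ij}$ by $k_ik_j\kappa_{ij}$, including the diagonal, at negligible cost.

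Up to a negligible error, each mixed term becomes $\sum_i\Delta_i^\top\Gamma\sum_jA_{ij}(x_j-\bar x_i)$. The inner sum has mean zero, so (B.1) bounds the total over layers by $o(\sqrt{ND})\|a\|\|r\|$.

For $\Delta R_0\Delta^\top$, the pairing with $A-p$ is negligible by (B.2). By (A.3), it remains to bound
$$\sum_t\sum_{ij}(\xi_ik_j+\lambda_i\xi_j)\kappa_{ij}\,\Delta_i^\top R_0\Delta_j,\qquad\xi_i=k_i-\lambda_i .$$
Insert (A.4), using the symmetry of $\kappa$ to pair $g_\nu$ with $\xi$. Cauchy–Schwarz over $t$ and (B.3) give the bound
$$CN^{-1}\sqrt{ND}\sum_\nu\omega_\nu\|\Xi(g_\nu)\|\,\|a\|^2=o(D)\|a\|^2 .$$
Here we used (B.1) for $\nu\le n$, and $\|\Xi(g_\nu)\|\lesssim\sqrt{ND}$ for $\nu>n$.

**Step 3. Curvature.** Let $U_0$ be $U_1$ with $(X,R)$ replaced by the truth. Then
$$\|U-U_0\|_k^2\lesssim\eta^2(s_t+r_t^2)+s_t^2+r_ts_t.$$
So $N\|U\|_k^2\ge\frac12N\|U_0\|_k^2$ up to a negligible term.

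Project $U_0^c$ on the left onto the orthogonal complement of $\mathbf 1$ and $X_0$ in $L^2(\pi)$. Since $R_0$ and the $\pi$-covariance of $X_0$ are well conditioned,
$$N\|U_0\|_k^2\gtrsim\sum_ik_ia_i^2-\Big\|\Big(\sum_ik_iz_iz_i^\top\Big)^{-1/2}\sum_ik_iz_i\Delta_i^\top\Big\|_F^2 .$$
Replacing $k_i$ by $\lambda_i$ on the right changes the sum over layers by $o(D)\|a\|^2$. This follows from (B.2) for the first term, (A.5) for the Gram matrices, and (B.1) for the cross moments.

Assumption 2(3) now shows that $\mathcal Q=N\sum_t\|U^t_0\|_{k^t}^2+D\|\Pi\Delta\|_F^2$ satisfies $\mathcal Q\gtrsim D\|a\|^2$. Finally, $r_t^2\lesssim\|U_0\|_k^2+s_t$, so $\mathcal Q\gtrsim\|v\|_\sharp^2$. Choosing $\eta$ small absorbs all negligible terms. ∎

## C. The profile score

At a parameter with rows $X_j=x_j+\Delta_j$, put $\mu_i^t=\sum_jk_j^th_{ij}^tX_j$. The gradients in the $i$th position and in $R^t$ are
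$$\nabla_iL=\sum_tR^t\Big(\sum_jA^t_{ij}X_j-k_i^t\mu_i^t\Big),\qquad\nabla_tL=\frac12\sum_iX_i\Big(\sum_jA^t_{ij}X_j-k^t_i\mu^t_i\Big)^\top. \tag{C.1}$$

### C.1 Bias at the true positions

In a typical layer, $R\mapsto\ell(A,X_0RX_0^\top)$ is $cN$-strongly concave near $R_0$, by (A.2) and (A.5). Its gradient at $R_0$ is $o(N)$. So it has a maximizer $\widetilde R=R_0+o(1)$, which is smooth in $A$.

Define $\Phi_i(A)=\widetilde R(\sum_jA_{ij}x_j-k_i\mu_i)$, evaluated at $(X_0,\widetilde R)$, and put $\Phi_i=0$ if $A$ is not typical. Let $G_i=\sum_t\Phi_i(A^t)$ and $\tilde u=(0,(\widetilde R^t-R_0^t)_t)$. On $\mathcal E$ we have $\nabla\widetilde L(\tilde u)=(G,0)$. Also, $\max_i(\|G_i\|+\|S_i\|)=o(D)$ by (A.5) and (B.2).

**Lemma C.1.** $\mathbb E\|G_i-S_i\|^2=o(D)+O(D^2\delta^2)$.

*Proof.* Differentiate in one edge $e$ of a typical layer, and let $H(A,R)$ be the second gradient in (C.1). With $R$ fixed, Lemma A.2 bounds the derivative of $H$ by $C(1+\sum_ik_i\sigma_i)\lesssim1$. Since $H(A,\widetilde R)=0$ and $(\partial_RH)^{-1}=O(1/N)$, we get $\dot{\widetilde R}=O(1/N)$.

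Lemma A.2 therefore applies along $K=X_0\widetilde RX_0^\top$. A second differentiation gives $\partial_RH[\ddot{\widetilde R}]=O(\delta)$. Thus $\ddot{\widetilde R}=O(\delta/N)$ and $\ddot\mu_i=O(\delta\sigma_i)$. Write $\Phi^0_i=R_0\sum_jA_{ij}(x_j-\bar x_i)$. The product rule, with $\mu_i=\bar x_i+o(1)$ and $k_i\delta=o(1)$, yields
$$\|\ddot\Phi_i\|\lesssim\delta(\dot k_i+k_i/N),\qquad\|\dot\Phi_i-\dot\Phi^0_i\|\le o(1)\dot k_i+Ck_i/N. \tag{C.2}$$

We have $\Phi_i(p)=0$. Replace the entries of $p$ by the random edges one at a time. In each replacement the linear Taylor term has mean zero, and the remainder has mean at most $p_e\mathbb E\sup\|\ddot\Phi_i\|$. Each intermediate matrix satisfies $\mathbb Ek_i=\lambda_i$, and $\sum_ep_e\lesssim N$. Since $\|\Phi_i\|\lesssim n$, atypical matrices contribute $O(m^{-1}n^{-3})$ in total. Hence
$$\|\mathbb E\Phi_i\|\lesssim\delta\lambda_i+m^{-1}n^{-3}.$$
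The Efron–Stein inequality and (C.2), with $k_i^2\lesssim\Lambda k_i$, bound the variance of $\Phi_i-\Phi_i^0$ by $o(\lambda_i)+O(m^{-1}n^{-2})$. Since $\mathbb E\Phi_i^0=0$, summing over the independent layers proves the lemma. ∎

### C.2 Linearization

Take $\eta$ from Proposition 3.2 with $M'=4M$, and let $\mathcal B=\{u:\|u\|_\infty\le\eta\}$. Define the seminorm
$$\tau_t(\Delta)=\sum_{c\in\mathcal C}\omega_c\Big\|N^{-1}\sum_{ij}A^t_{ij}c^t_{ij}\Delta_i\Big\|.$$
It is at most $C\langle a\rangle_t$, where $a_i=\|\Delta_i\|$, but it retains cancellation between vertices.

**Lemma C.2.** *Let $u=\tilde u+(\Delta,\Gamma)\in\mathcal B$ and $r_t=\|\Gamma^t\|_F$. The following hold on $\mathcal E$.*

*(a) $\|\mu_i^t(u)-\mu_i^t(\tilde u)\|\lesssim a_i+\langle a\rangle_t+r_t$ and $\|\nabla_tL(u)\|\lesssim N(\langle a\rangle_t+r_t)$.*

*(b) Suppose $\|u\|_\infty\le\eta_n$ for a deterministic $\eta_n\to0$. There is a deterministic $\varepsilon_n\to0$ such that, with $F_t=\tau_t(\Delta)+\varepsilon_n\langle a\rangle_t$, we have $\|\nabla_tL(u)\|\lesssim N(F_t+r_t)$ and*
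$$\nabla_iL(u)=G_i-J_i\Delta_i+\sum_{t,j}A_{ij}^tR_0^t\Delta_j+O\Big(\sum_tk_i^t(F_t+r_t)\Big)+o\Big(Da_i+\sum_j\bar A_{ij}a_j\Big).$$

*Proof.* Apply (A.1) between $u$ and $\tilde u$. Since $|U_{ij}|\lesssim a_i+a_j+r_t$, Lemma A.1 gives $|\beta_i|\lesssim a_i+\langle a\rangle_t+r_t$. With (C.1), this proves (a).

In (b) we have $\bar h_{ij}=(1+o(1))\kappa_{ij}$. Write $\beta_i=-\Delta_i^\top R_0\bar x_i+\gamma_i$. Then
$$\begin{aligned}U_{ij}+\beta_i+\beta_j={}&\Delta_i^\top R_0(x_j-\bar x_i)+\Delta_j^\top R_0(x_i-\bar x_j)\\&+\gamma_i+\gamma_j+O(r_t)+o(a_i+a_j).\end{aligned}$$
Sum over $j$ with weights $k_j\bar h_{ij}$. The left side vanishes. The first term on the right gives $o(a_i)$ by (A.5). The second gives $O(F_t)+o(a_i)$ by (A.4), if $\varepsilon_n$ tends to zero slowly enough. Lemma A.1 therefore yields $\gamma_i=O(F_t+r_t)+o(a_i)$.

Now sum with weights $k_j\bar h_{ij}x_j$, and add $\sum_jk_jh_{ij}\Delta_j=O(F_t)+o(a_i)$. This gives
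$$\mu_i(u)-\mu_i(\tilde u)=V_iR_0\Delta_i+O(F_t+r_t)+o(a_i).$$
Substitute this into (C.1). In $\nabla_tL$, every term linear in $\Delta$ is a bounded combination of sums $\sum_{ij}A_{ij}\phi_{ij}\Delta_i$ with $\phi$ basic, and so is $O(N\tau_t)$. In $\nabla_iL$, use $\sum_tk_i^tR_0^tV_i^tR_0^t=J_i+o(D)$, which follows from (B.2). ∎

## D. Proof of Theorem 4.1

### D.1 Consistency in the Frobenius norm

For a point of $\Psi$, let $U^t=XR^tX^\top-X_0R_0^tX_0^\top$. When all layers are typical, (A.2) and (A.5) bound the log-likelihood ratio against the truth by $\sum_tZ_t+o(mN)$, where
$$Z_t=\tfrac12\sum_{ij}(A_{ij}-k_ik_j\kappa_{ij})U^t_{ij}-cN\|U^t\|_{k^t}^2 .$$

Fix the point and a small $\varepsilon>0$. Consider the following $O(n)$ linear statistics of layer $t$:

- $\langle A,U^t\rangle$;
- $\sum_jk_jN\kappa_{ij}U^t_{ij}$, for $i\le n$;
- the $k$-weighted sums of monomials of degree at most two in the rows of $[X,X_0]$.

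All lie within $\varepsilon N$ of their means with probability at least $1-e^{-c_\varepsilon N}$, because $N/\log n\to\infty$. The quantity $\|U^t\|_k^2$ is a polynomial in $R^t$, $R_0^t$ and the $\pi$-covariance of those rows. So in this case a typical layer has $Z_t\le C\varepsilon N-cN\|U^t\|^2_{\lambda^t}$. Any typical layer has $Z_t\le CN$.

By independence, more than $\varepsilon m$ layers fail with probability at most $2^me^{-c_\varepsilon\varepsilon mN}$. The set $\Psi$ has an entrywise $\varepsilon$-net of size $e^{C_\varepsilon(n+m)}$, and $Z_t$ is $CN$-Lipschitz in that metric. Since $mN=nD\gg n+m$, a union bound applies. The log-likelihood ratio at the estimator is nonnegative, so
$$\sum_t\rho_t^2=o_p(m),\qquad\rho_t=\|\widehat U^t\|_{\lambda^t}.$$

Work in $L^2$ of the normalized weights $\lambda^t$, and let bars denote centering. The operator $\bar X_0R_0\bar X_0^\top$ has $d$ singular values bounded below. If $\rho_t$ is small, the same is therefore true of $\widehat R\bar{\widehat X}{}^\top$. Projecting $\widehat U^c$ off $\bar X_0$ shows that the columns of $\widehat X$ are within $C\rho_t$ of affine functions of $x_i$. If $\rho_t$ is not small, this bound is trivial.

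Assumption 2(3) now gives
$$D\|(I-\Pi)\widehat X\|_F^2\lesssim N\sum_t\rho_t^2=o_p(nD).$$
Since $\|\widehat XW-X_0\|_F^2\le2\|(I-\Pi)\widehat X\|_F^2$, part (i) follows. The triangle inequality and (S.1) also give
$$\sum_t\|W^\top\widehat R^tW-R_0^t\|_F^2\lesssim\sum_t\rho_t^2+(D/N)\|\widehat XW-X_0\|_F^2=o_p(m).$$

Represent the estimator by $\hat u=(\widehat\Delta,\widehat\Gamma)$, where $X_0+\widehat\Delta=n\widehat X(X_0^\top\widehat X)^{-1}$ and the matrices $\widehat R^t$ are transformed accordingly. Then $\Pi\widehat\Delta=0$ and $\|\hat u\|_\sharp^2=o_p(mN)$. With probability tending to one, $\|\hat u\|_\infty\le3M$ and
$$\widehat XW=(X_0+\widehat\Delta)(I+\widehat\Delta^\top\widehat\Delta/n)^{-1/2}. \tag{D.1}$$

### D.2 A local maximizer and its stability

Assume now that $D/\log n\to\infty$. Let $u^\circ=\tilde u+(\Delta,\Gamma)$ maximize $\widetilde L$ over $\mathcal B$, with $a_i$ and $r_t$ as in Lemma C.2. On $\mathcal E$, Proposition 3.2 applies to any two points of $\mathcal B$. So for all $u\in\mathcal B$,
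$$c\|u^\circ-u\|_\sharp^2\le\nabla\widetilde L(u)[u^\circ-u],\qquad c\|u^\circ-u\|_\sharp^2\le\widetilde L(u^\circ)-\widetilde L(u). \tag{D.2}$$
Take $u=\tilde u$. Lemma C.1 and $\mathbb E\|S_i\|^2\lesssim D$ give
$$\|a\|\lesssim\|G\|_F/D=O_p\{\sqrt n(D^{-1/2}+\delta)\}. \tag{D.3}$$
Next take $u$ to be $u^\circ$ with its $t$th matrix reset to $\widetilde R^t$. Lemma C.2(a) gives $r_t\lesssim\langle a\rangle_t$. When part (b) applies, it gives $r_t\lesssim F_t$.

Fix a vertex $i$. Form $A'$ by redrawing all edges at $i$ independently in all layers, and let primes denote quantities computed from $A'$. In particular, $u'$ is its maximizer over $\mathcal B$. Then $A'$ has the law of $A$ and is independent of the original edges at $i$. With probability tending to one, $\mathcal E$ holds for $A$ and for all $n$ redrawn data sets.

Regular degree vectors form a convex set. So at any fixed bounded $K$, Lemma A.2 gives $\sum|P_{jl}-P'_{jl}|\lesssim\sum|A_{jl}-A'_{jl}|$. The two data sets differ in $O(D)$ edges, and hence $L-L'$ is $CD$-Lipschitz in $\|\cdot\|_\infty$. Add the second inequality of (D.2) for the two data sets. With $\chi_j=\|\Delta_j-\Delta_j'\|$, we obtain
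$$\|\chi\|^2\lesssim\|u^\circ-u'\|_\infty\lesssim1. \tag{D.4}$$

### D.3 Uniform consistency

In (D.2), take $u$ to be $u^\circ$ with $\Delta_i$ reset to zero. By (C.1), Lemma C.2(a) and $r_t\lesssim\langle a\rangle_t$,
$$Da_i\lesssim\|G_i\|+\frac{D\|a\|}{\sqrt n}+\sum_jw_ja_j,\qquad w_j=\bar A_{ij}+\frac1N\sum_tk_i^tk_j^t. \tag{D.5}$$
The middle term comes from the identifiability penalty. On $\mathcal E$ we have $\sum_jw_j\lesssim D$ and $\max_jw_j=o(D)$, so $\|w\|=o(D)$. Replacing $k^t$ by its redrawn version changes $\langle a'\rangle_t$ by $O(\delta)$. Hence (D.4) gives
$$\sum_jw_ja_j\le\sum_{t,j}A^t_{ij}(a'_j+\langle a'\rangle_t')+o(D).$$

Given $A'$, the sum on the right has independent bounded terms and variance $O(D)$. Its mean is $O(D\|a'\|/\sqrt n)$, by (A.3), (S.1) and (B.3). Bernstein's inequality bounds its deviation by $o(D)$, simultaneously for all $i$. Also, $\|a'\|\le\|a\|+C=o_p(\sqrt n)$ uniformly in $i$. Thus (D.5) gives $\max_ia_i=o_p(1)$, and so $\|u^\circ\|_\infty=o_p(1)$.

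With probability tending to one, $u^\circ$ is therefore interior and $\nabla\widetilde L(u^\circ)=0$. After centering and whitening it belongs to $\Psi$, so
$$\widetilde L(\hat u)=L(\hat u)\ge L(u^\circ)\ge\widetilde L(u^\circ).$$
Proposition 3.2, with $u=u^\circ$ and $v=\hat u-u^\circ$, forces $\hat u=u^\circ$. Part (ii) follows from (D.1) and (D.3). ∎

## E. Proofs of Theorem 4.3 and Corollary 4.4

The second condition in (4.1) says that $\delta D=o(\sqrt D)$. So Lemma C.1 gives $\mathbb E\|G_i-S_i\|^2=o(D)$. Taking $y$ to be the $i$th unit vector in Assumption 2(3) gives $\sum_t\lambda_i^t\gtrsim D$. By (A.3), the eigenvalues of $J_i$ are of order $D$.

Let $Y$ have rows $Y_i=J_i^{-1}S_i$. Each edge enters only two rows, so for deterministic matrices $B_j$,
$$\mathbb E\Big\|\sum_jB_jY_j\Big\|^2\lesssim D^{-1}\sum_j\|B_j\|^2. \tag{E.1}$$
In particular, $\|Y\|_F=O_p(\sqrt{n/D})$. On $\mathcal E$ we also have $\max_i\|Y_i\|=o(1)$.

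**Step 1. Expansion in the Frobenius norm.** Split $A=p+(A-p)$ in $\tau_t(Y)$. By (E.1) and (S.1), the first part has Euclidean norm $O_p(N^{-1/2})$ over $t$. By (B.1), the second has norm $o_p(\sqrt{n/N})$. With (B.3), the vector $F$ at $u^Y=\tilde u+(Y,0)$ thus has norm $o_p(\sqrt{n/N})$.

Apply Lemma C.2(b) at $u^Y$. It gives $N^{-1}\sum_t\|\nabla_tL\|^2=o_p(n)$. The position gradient of $\widetilde L$ has Frobenius norm $o_p(\sqrt{nD})$, because each of its parts does:

- $G-S$, by Lemma C.1;
- $\sum_{t,j}(A^t_{ij}-p^t_{ij})R_0^tY_j$, by (B.2);
- $\sum_{t,j}p^t_{ij}R_0^tY_j$ and $D\Pi Y$, which have Frobenius norm $O_p(\sqrt D)$ by (E.1);
- the two remainders, by (B.3) and $\|\bar A\|\lesssim D$.

Inequality (D.2) gives $\|u^\circ-u^Y\|_\sharp=o_p(\sqrt n)$. From now on $\Delta$ and $F$ refer to $u^\circ$. Using (B.3) once more,
$$\|\Delta-Y\|_F=o_p(\sqrt{n/D}),\qquad\|F\|=o_p(\sqrt{n/N}). \tag{E.2}$$

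**Step 2. Decoupling one vertex.** Since $u^\circ=\hat u$, we have $\nabla L(u^\circ)=0$. Lemma C.2(b) and $r_t\lesssim F_t$ give
$$J_i\Delta_i=G_i+T_1+O(T_2)+o(T_3+Da_i), \tag{E.3}$$
where
$$T_1=\sum_{t,j}A^t_{ij}R_0^t\Delta_j,\qquad T_2=\sum_tk_i^tF_t,\qquad T_3=\sum_j\bar A_{ij}a_j .$$
Define $T_1^*,T_2^*,T_3^*$ by substituting $\Delta',F',a'$ while keeping the original edges at $i$. Since $|F_t-F_t'|\lesssim\langle\chi\rangle_t+\delta$, each substitution costs at most $C(\|w\|\|\chi\|+\delta D)$.

We claim that $\|w\|=O_p(\sqrt D+D/\sqrt n)$. For the part $\bar A_{ij}$, this follows from its mean and variance. For the other part, consider the independent vectors $N^{-1}k_i^tk^t\mathbf 1\{A^t\text{ typical}\}$. Their second moments sum to $O(D\Lambda^2/N)=o(D)$. Their total mean is $O(\delta D)$ in coordinate $i$. It is $O(D/n)$ in the other coordinates, because $\mathbb Ek_ik_j\le\lambda_i\lambda_j+p_{ij}$. This proves the claim.

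By (D.4) and uniform consistency, $\|\chi\|=o_p(1)$. By (E.2) for both data sets and $\mathbb E\|Y-Y'\|_F^2\lesssim1/D$, we also have $\|\chi\|=o_p(\sqrt{n/D})$. Hence each substitution costs $o_p(\sqrt D)$.

**Step 3. The decoupled terms.** Condition on $A'$. The variance of $T_1^*$ is $O(D\|a'\|^2/n)=O_p(1)$. Its mean is $\sum_jB_j\Delta'_j$, with deterministic $B_j=\sum_tp^t_{ij}R_0^t=O(D/n)$. This mean is $o_p(\sqrt D)$ by (E.1) and (E.2).

The nonnegative variables $T_2^*$ and $T_3^*$ have conditional means
$$O(\sqrt{ND/n}\,\|F'\|)=o_p(\sqrt D)\qquad\text{and}\qquad O(D\|a'\|/\sqrt n)=O_p(\sqrt D),$$
respectively. Therefore (E.3) gives $\Delta_i=J_i^{-1}S_i+o_p(D^{-1/2})$. The normalization (D.1) changes this row by only $O_p(1/D)$.

The vector $S_i$ is a sum of independent, bounded, centered terms, with covariance $(1+o(1))J_i$. For $i\ne j$, the covariance between $S_i$ and $S_j$ is $O(D/n)$. The Lindeberg central limit theorem completes the proof of Theorem 4.3.

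Finally, uniform consistency, (A.5) and (B.2) give
$$W^\top\widehat J_iW=\sum_tk_i^tR_0^tV_i^tR_0^t+o_p(D)=J_i+o_p(D).$$
Corollary 4.4 follows by Slutsky's theorem. ∎

## F. Proofs of the negative results

### F.1 Proof of Proposition 4.2

It suffices to take $n$ divisible by four. Let $x$ be a balanced sign vector with $x_{2l-1}=x_{2l}$. For $\omega\in[-1,1]^{n/2}$, set $v_{2l-1}=-v_{2l}=\omega_l$, and consider
$$\operatorname{logit}p_{ij}^t=\log(\lambda/n)+(x_i+\varepsilon v_i)(x_j+\varepsilon v_j).$$
After scaling, these are models with comparable degrees of order $\lambda$ and positions $(x+\varepsilon v)/(1+\varepsilon^2\|v\|^2/n)^{1/2}$. Their Kullback–Leibler divergence from the model $\omega=0$ is $O(\varepsilon^2D\|\omega\|^2)$.

If $D=O(1)$, take $e^{cn}$ sign vectors $\omega$ at mutual Hamming distance at least $cn$. If $D=O(\log n)$, take the $n/2$ unit vectors. In each case the positions are separated by $c\varepsilon$ in the relevant norm, even up to sign. For a small fixed $\varepsilon$, all divergences are at most a quarter of the logarithm of the number of hypotheses. Fano's inequality then gives a testing error of at least $1/2$ for large $n$. ∎

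### F.2 Proof of Theorem 4.5

Let $(x_i,y_i)$ take each value in $\{\pm1\}^2$ equally often. If $4\nmid n$, the leftover vertices change the formulas below by $o(1)$. Put $w_i=1+y_i/2$, $R_0^t=1$ and $e^{\alpha_{0i}^t}=(\zeta/n)^{1/2}w_i$, where $\zeta$ is a small constant. Constants below do not depend on $\zeta$. With probability tending to one, every layer has $\sum_ik_i=(1+o(1))n\zeta\cosh1$.

**Step 1. Reduction to a model without degree effects.** For bounded $K$, let $\ell_0(A,K)$ be the log-likelihood maximized over a common value $\alpha_i=c^*$. Its fitted degrees $k_i^*$ satisfy $k_i^*\lesssim\zeta$ and $\sum k_i^*=\sum k_i$. The conjugate $q^*(s)=\sup_a\{sa-q(a)\}$ equals $s^2/(4\gamma)$ or $\gamma s_+$. By concavity of the log-likelihood, the penalized profile of a layer is at most
$$\ell_0+\sum_iq^*(k_i-k_i^*)\le\ell_0+\sum_iq^*(k_i)+Cn\zeta^2 .$$

For a lower bound, take $c_t=c^*$ and $\alpha_i=c^*+a\mathbf 1\{k_i\ge1\}$, where $a$ attains $q^*(1)$. Only $O(n\zeta)$ vertices are changed, so the log-partition term increases by $O(n\zeta^2)$. The penalized profile is thus at least
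$$\ell_0+\sum_iq^*(k_i)-C\sum_ik_i(k_i-1)-Cn\zeta^2 .$$
Since $\mathbb Ek_i(k_i-1)\lesssim\zeta^2$, Markov's inequality applies. With probability at least $3/4-o(1)$, the full criterion equals $\sum_t\ell_0+O(mn\zeta^2)$ uniformly on $\Psi$, up to a term free of the parameters.

**Step 2. The limiting criterion.** Maximizing over $c^*$ gives
$$2\ell_0=\langle A,K\rangle-\Big(\sum_ik_i\Big)\log\Big(n^{-2}\sum_{ij}e^{K_{ij}}\Big)+o(n),$$
up to a term free of $K$. By the net argument of Section D.1, $2(mn\zeta)^{-1}\sum_t\ell_0$ equals $m^{-1}\sum_t\mathcal F(X,R^t)+o_p(1)$ uniformly, again up to such a term. Here
$$\begin{aligned}\mathcal F(X,r)={}&r\cosh(1)\Big(\frac1n\sum_iw_iX_i\Big)^2+r\sinh(1)\Big(\frac1n\sum_iw_ix_iX_i\Big)^2\\&-\cosh(1)\log\Big(\frac1{n^2}\sum_{ij}e^{rX_iX_j}\Big).\end{aligned}$$

At the truth, $\mathcal F(x,r)=r\sinh1-\cosh(1)\log\cosh r$, which is maximized at $r=1$. The vector $X(s)$ with entries $x_i(1+sy_i)/\sqrt{1+s^2}$ is feasible for small $s$, and
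$$\frac{d}{ds}\mathcal F(X(s),1)\Big|_{s=0}=\sinh1>0 .$$
So a feasible point exceeds $\max_r\mathcal F(\pm x,r)$ by a constant independent of $\zeta$. On $\Psi$, the function $\mathcal F$ is Lipschitz in $X$ for the norm $n^{-1/2}\|\cdot\|$. For small $\zeta$, the $O(\zeta)$ error from Step 1 cannot close this gap. Hence, with probability at least $3/4-o(1)$, no maximizer lies within $c\sqrt n$ of $\pm x$. ∎
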